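# Asymptotically Tight Semidefinite Upper Bounds for Frustrated Binary Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-determinant relaxation of Wainwright and Jordan bounds the log partition function of a binary Markov random field by a convex program. On frustrated models with many weak couplings, its error can be linear in the number $n$ of variables. We strengthen it with a second concave entropy bound, obtained from a semidefinite lifting of the Thouless–Anderson–Palmer functional. The new relaxation is an upper bound for every binary pairwise model, and never exceeds the log-determinant bound. For the Sherrington–Kirkpatrick model, its error is $o(n)$ at every inverse temperature $\beta<0.76$. For $\beta<1/2$, this holds for all external fields at once, and the marginals are recovered as well. The entropy bound rests on a deterministic condition on a reference matrix, which can be verified in polynomial time on graphs of large girth and in subexponential time for the Sherrington–Kirkpatrick model. The constant $0.76$ appears to be close to the limit for any method: for $0.785\le\beta<1$, a tight certificate would improve on the spectral bound for the ground state, a task conjectured to need nearly exponential time.**

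***Index Terms*—Certification, convex relaxation, entropy bound, log partition function, Markov random field, spin glass.**

## I. Introduction

Likelihoods and marginal probabilities in a graphical model are governed by its log partition function, which is hard to compute on graphs with cycles. Convex relaxations return a number that is guaranteed to be an upper bound on the instance at hand. Wainwright and Jordan [1] obtained one for binary variables by combining semidefinite constraints with a Gaussian bound on the entropy. Other relaxations use spanning trees [2] or the quantum entropy [3]. This paper asks when such a bound can be tight to leading order in the number $n$ of variables.

The standard test case is the Sherrington–Kirkpatrick (SK) model, whose couplings are independent $\mathcal N(0,\beta^2/n)$ variables. Its sparse counterpart has couplings $\pm\beta/\sqrt d$ on a $d$-regular graph. Each coupling is weak, but together they have an effect of order one on each variable. The log-determinant bound has an error of order $n$ on these models. The guarantees for the convex hierarchies of Risteski [4] and of Jain, Koehler and Risteski [5] do not apply either: they give error $o(n)$ only when the squared couplings sum to $o(n)$.

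More is known about estimation. If the spectrum of the coupling matrix has width less than one, then Glauber dynamics mixes rapidly [6], and on sparse graphs the free energy is a local quantity [7]. This condition covers $\beta<1/4$, and a refinement reaches about $0.295$ for the SK model [8]. Recent algorithms cover the whole high-temperature phase of the SK model [9], [10] and of the antiferromagnet on random regular graphs [11]. Their guarantees, however, hold with high probability over the instance, and do not certify a bound on a given input.

We construct a convex relaxation that retains the guarantee of [1] and is asymptotically tight for $\beta<0.76$. We know of no published convex upper bound that is tight in this range. We also show that, under the hardness conjecture of Bandeira, Kunisky and Wein [12], tight certification is impossible in subexponential time for $0.785\le\beta<1$, although estimation is easy there.

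Our starting point is the functional of Thouless, Anderson and Palmer (TAP) [13]. For Gaussian couplings, it has been related to the free energy by Chen, Panchenko and Subag [14] and by Belius [15], among others. Those arguments average over the couplings, whereas we need an inequality for a fixed matrix and all external fields. We prove one by adding Gaussian noise to the field in small steps, a form of stochastic localization. El Alaoui, Montanari and Sellke [16] combined localization with the TAP functional to sample for $\beta<1/2$, where a convexity argument is available. The main work here is to go past that point without using the randomness of the couplings. For this we rely on Eldan's decomposition of a measure into pieces with small covariance [17], [18] and on Talagrand's transportation inequality [19].

Section II recalls the log-determinant bound and defines the reference matrices. Section III states a two-sided variational estimate. Section IV derives the relaxation and the main theorem, and Section V applies it to spin glasses. The longer proofs are in the Appendix.

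## II. Background and Problem Setup

Logarithms are natural, and scalar operations on vectors act coordinatewise. We write $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, and $\|\cdot\|_F$ for the Frobenius norm.

### A. The Log-Determinant Bound

Let $\theta=(y,J)$, where $y\in\mathbb R^n$ and $J$ is symmetric with zero diagonal. The log partition function is

$$A(\theta)=\log\sum_{x\in\{-1,1\}^n}\exp\{\langle y,x\rangle+\tfrac12x^TJx\}.$$

A random sign vector $X$ has mean parameters $\mu=(m,M)$, where $m=\mathbb EX$ and $M=\mathbb EXX^T$. Put $\langle\theta,\mu\rangle=\langle y,m\rangle+\frac12\langle J,M\rangle$. The Gibbs variational principle states that

$$A(\theta)=\max_X\{\langle\theta,\mu\rangle+H(X)\}.\tag{1}$$

Let OUT be a compact convex set that contains all realizable $\mu$, and whose members satisfy $M\succeq mm^T$ and $M_{ss}=1$. In sign variables, Theorem 1 of [1] reads

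$$A(\theta)\le B_{\rm LD}(\theta):=\max_{\mu\in\rm OUT}\{\langle\theta,\mu\rangle+H_{\rm LD}(\mu)\}.$$

It follows from the entropy bound [1, Lemma 2]

$$H(X)\le H_{\rm LD}(\mu):=\tfrac12\log\det\left(M-mm^T+\tfrac13I\right)+\tfrac n2\log\tfrac{\pi e}2.\tag{2}$$

### B. Reference Matrices

Our entropy bound is indexed by a symmetric matrix $K$ with zero diagonal, which need not equal $J$. Write

$$S_{st}=K_{st}^2,\qquad\sigma_s=\sum_tS_{st}.$$

We require the contributions of short cycles in $K$ to cancel, in the following sense.

Consider the forest whose vertices are the finite sequences $(s_0,\dots,s_r)$ of indices. Join $(s_0,\dots,s_r)$ to each extension $(s_0,\dots,s_r,t)$ by an edge of weight $K_{s_rt}$, and let $\widetilde K$ be the weighted adjacency operator. A diagonal matrix $D$ lifts to the operator $\widetilde D$ that multiplies by $D_{s_rs_r}$.

A *word of length $k$* is a product $\omega=D_0KD_1\cdots KD_k$, where the $D_j$ are diagonal with entries in $[-1,1]$. Let $\widetilde\omega$ be the same product of lifted operators, and sum its diagonal entries at the roots:

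$$\operatorname{tr}_{\mathbb T}\omega:=\sum_s\langle e_{(s)},\widetilde\omega e_{(s)}\rangle.$$

*Definition 1:* For $0<\eta<1$, the matrix $K$ is *$\eta$-free* if $\max|K_{st}|\le\eta$, and every word of length at most $\log(1/\eta)$ satisfies

$$|\operatorname{tr}\omega-\operatorname{tr}_{\mathbb T}\omega|\le\eta n.$$

This is a deterministic version of freeness over the diagonal [20], required to hold uniformly in the diagonal matrices. It does not impose a constant bound on the eigenvalues of $K$.

Throughout, $W$ denotes a symmetric matrix with zero diagonal and independent $\mathcal N(0,1/n)$ entries above it.

*Lemma 1:* Fix $\eta\in(0,1)$.

(a) There is $\delta>0$ such that $K$ is $\eta$-free whenever all $\sigma_s\le1$, all $|K_{st}|\le\delta$, and the graph of $K$ has no cycle of length at most $\log(1/\eta)$. For bounded degree and large $n$, one may allow $o(n)$ such cycles.

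(b) For $\beta<1$, the matrix $\beta W$ is $\eta$-free with high probability. There is a deterministic test that accepts only $\eta$-free matrices, accepts $\beta W$ with high probability, and runs in time $\exp(O(n^{1-a}))$ for some $a=a(\eta)>0$.

The proof is in Appendix A.

## III. Approximate Variational Formulation

### A. The TAP Functional

Let $h(m)$ be the entropy of a sign with mean $m$, and let $g(t)=h(\sqrt{1-t})$ be the same entropy as a function of the variance. Then

$$2g'(t)=\sum_{k\ge0}\frac{(1-t)^k}{2k+1},\qquad0<t\le1.\tag{3}$$

Thus $1\le2g'(t)\le1/t$, $g''\le-1/6$, and $g'$ is convex. For $m\in[-1,1]^n$, define

$$G(v)=\sum_sg(v_s)+\tfrac14v^TSv,\qquad F(m)=\tfrac12m^TKm+G(1-m^2),$$

$$\Phi(y)=\max_{m\in[-1,1]^n}\{\langle y,m\rangle+F(m)\}.$$

The range of our results comes from one scalar inequality. With $\beta_0=0.76$ and $\kappa=10^{-4}$,

$$2g'(t)\ge\frac1{t+2/3}+\frac23\beta_0^2+8\kappa,\qquad0<t\le1.\tag{4}$$

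To check it, put $q=1-t$. The coefficient of $q^k$ in $2g'(t)-1/(t+2/3)$ is $1/(2k+1)-(3/5)^{k+1}$, which is positive for $k\ge3$. After subtracting $\frac23\beta_0^2$, the series is therefore at least

$$0.0149-0.0267q-0.016q^2+0.013q^3+0.033q^4+0.044q^5.$$

The tangent bounds $q^3\ge(3q-1)/4$, $q^4\ge q^2/2-1/16$ and $q^5\ge(5q-2)/16$ show that this is at least $0.004-0.0032q\ge8\kappa$.

### B. A Two-Sided Estimate

*Lemma 2:* Let $K$ be $\eta$-free, with all $\sigma_s\le b^2<1$. There are constants $C,c>0$, depending only on $b$, such that for every $y\in\mathbb R^n$:

(a) $A(y,K)\ge\Phi(y)-C\eta^cn$;

(b) if $b=\beta_0$, then $A(y,K)\le\Phi(y)+C\eta^cn$.

The proof occupies Appendixes B–D. The idea for (b) is as follows. For a standard Gaussian vector $Z$, the partition function satisfies

$$\mathbb Ee^{A(y+\sqrt\tau Z,K)}=e^{A(y,K)+n\tau/2}.$$

We show that $\Phi$ nearly satisfies the corresponding inequality. The obstacle is that $F$ need not be concave, so its maximizer can jump as the field moves. Inequality (4) shows that $F$ still obeys an approximate Jensen inequality for random vectors with small covariance, and a small amount of side information reduces matters to that case.

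## IV. The Strengthened Relaxation

In this section, $K$ is $\eta$-free with all $\sigma_s\le\beta_0^2$, and $\varepsilon=C\eta^c$ is the error in Lemma 2 for $b=\beta_0$.

### A. A Concave Majorant

Let $\widehat g_\sigma$ be the least concave majorant of $g(t)+\sigma t^2/4$ on $[0,1]$, and put

$$\widehat G(v)=\sum_s\widehat g_{\sigma_s}(v_s)-\tfrac18\sum_{s,t}S_{st}(v_s-v_t)^2.$$

This function is concave, and expanding the square gives $\widehat G\ge G$. Equality holds if all $\sigma_s\le1/3$, because $g''\le-1/6$. Now replace $mm^T$ by a matrix variable:

$$\widehat F(m)=\max\left\{\tfrac12\langle K,Q\rangle+\widehat G(1-\operatorname{diag}Q):\ Q\succeq mm^T,\ \operatorname{diag}Q\le1\right\}.\tag{5}$$

The feasible pairs $(m,Q)$ form a compact convex set. Hence $\widehat F$ is concave and upper semicontinuous, and $\widehat F\ge F$.

### B. Entropy Bound

*Lemma 3:* Every random sign vector $X$ satisfies

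$$H(X)\le H_K(\mu):=\widehat F(m)-\tfrac12\langle K,M\rangle+\varepsilon n.$$

*Proof:* By (1) and Lemma 2(b), for every $y$,

$$H(X)+\tfrac12\langle K,M\rangle\le\max_{m'}\{\widehat F(m')+\langle y,m'-m\rangle\}+\varepsilon n.$$

By conjugate duality, the infimum over $y$ of the maximum is $\widehat F(m)$. □

### C. Main Result

*Theorem 1:* For every binary pairwise model $\theta=(y,J)$ and every outer bound OUT, the convex program

$$B_K(\theta):=\max_{\mu\in\rm OUT}\big\{\langle\theta,\mu\rangle+\min[H_{\rm LD}(\mu),H_K(\mu)]\big\}\tag{6}$$

satisfies $A(\theta)\le B_K(\theta)\le B_{\rm LD}(\theta)$. Suppose moreover that $J=K$, and let $\lambda$ be its largest eigenvalue.

(a) If $y=0$ and all $\sigma_s\le\beta^2$, where $0\le\beta\le\beta_0$, then

$$B_K(\theta)-A(\theta)\le2\varepsilon n+\tfrac14\sum_s(\beta^2-\sigma_s)+\tfrac n2(\lambda-2\beta)_+.$$

(b) If $y=0$, all $\sigma_s$ are equal, and some sign vector is an eigenvector for $\lambda$, then $B_K(\theta)-A(\theta)\le2\varepsilon n$, however large $\lambda$ is.

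(c) If all $\sigma_s\le1/3$ and $\lambda<1$, then $B_K(\theta)-A(\theta)\le2\varepsilon n$ for every $y$. The mean vector $\widehat m$ of any optimizer and the true mean vector $m^*$ satisfy

$$\|\widehat m-m^*\|^2\le\frac{16\varepsilon n}{1-\lambda}.$$

*Proof:* The first assertion follows from (1), (2) and Lemma 3. When $J=K$, the terms in $M$ cancel:

$$\langle\theta,\mu\rangle+H_K(\mu)=\langle y,m\rangle+\widehat F(m)+\varepsilon n.\tag{7}$$

For (a) and (b), define

$$\varphi(\beta,\lambda)=\max_{0\le t\le1}\left\{\tfrac\lambda2(1-t)+g(t)+\tfrac14\beta^2t^2\right\}.$$

If $\sigma_s\le\beta^2$, then $\widehat g_{\sigma_s}(t)$ lies below the affine function $\varphi(\beta,\lambda)-\lambda(1-t)/2$. Since $\langle K,Q\rangle\le\lambda\operatorname{tr}Q$, we get $\widehat F\le n\varphi(\beta,\lambda)$. By (4),

$$2g'(t)+\beta^2t\ge\frac1{t+2/3}+\beta^2(t+2/3)\ge2\beta.$$

The maximum defining $\varphi(\beta,2\beta)$ is therefore attained at $t=1$, and

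$$\widehat F\le n\varphi(\beta,\lambda)\le n\left[\log2+\tfrac14\beta^2+\tfrac12(\lambda-2\beta)_+\right].\tag{8}$$

Lemma 2(a) gives $A(\theta)\ge F(0)-\varepsilon n$, and $F(0)=n\log2+\frac14\sum_s\sigma_s$. This proves (a).

For (b), let $\sigma_s=\beta^2$ and let $x$ be the sign eigenvector. Then $\max_tF(\sqrt{1-t}\,x)=n\varphi(\beta,\lambda)$, and Lemma 2(a) applies again.

For (c), we have $\widehat G=G$ and $\partial G/\partial v_s\ge1/2$. Passing from $mm^T$ to $Q$ in (5) changes the objective by at most $\frac12(\lambda-1)\operatorname{tr}(Q-mm^T)\le0$. Hence $\widehat F=F$, and the bound on the gap follows from (7) and Lemma 2(a).

The same argument applies with $\frac12(1-\lambda)\operatorname{tr}Q$ added to the objective of (5). It shows that $F(m)+\frac12(1-\lambda)\|m\|^2$ is concave. By (7), Lemma 3 and Lemma 2(a), both $\widehat m$ and $m^*$ satisfy

$$\langle y,m\rangle+F(m)\ge A(\theta)-\varepsilon n\ge\Phi(y)-2\varepsilon n.$$

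Each therefore lies within squared distance $4\varepsilon n/(1-\lambda)$ of the maximizer that defines $\Phi(y)$. □

### D. Solving the Relaxation

Problem (6) is a concave maximization in $(m,M,Q)$. It has one more linear matrix inequality of order $n+1$ than the program of [1]. Since $g''$ is increasing, $\widehat g_\sigma$ differs from $g(t)+\sigma t^2/4$ on at most one interval, which is found by a scalar search. Given a separation oracle for OUT, the ellipsoid method thus computes $B_K$ to any fixed accuracy in polynomial time. Freeness concerns $K$ alone, so one verification serves for all $\theta$.

## V. Results for Spin Glasses

In this section, OUT imposes only $M\succeq mm^T$ and $M_{ss}=1$.

*Corollary 1:* Let $J=\beta W$. With high probability, the following hold for a suitable reference $K$.

(a) If $\beta<0.76$ and $y=0$, then both $B_K$ and $A$ equal $n(\log2+\beta^2/4)+o(n)$.

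(b) If $\beta<1/2$, then $B_K-A=o(n)$ and $\|\widehat m-m^*\|^2=o(n)$, uniformly over all $y$, including fields that depend on $W$.

(c) For every fixed $\beta\ge0$ and $y=0$, we have $B_K\le B_{\rm LD}-0.03n$.

For any fixed accuracy per variable, the bound is certified in time $\exp(O(n^{1-a}))$ for some $a>0$.

*Proof:* For $K=\beta W$, we have $\max_s|\sigma_s-\beta^2|\to0$ and $\lambda\to2\beta$ in probability. Parts (a) and (b) follow from Theorem 1, (8) and Lemma 1(b), with $\eta\to0$ slowly. Keeping $\eta$ fixed gives the running time.

For (c), the point $\mu=(0,I)$ gives $B_{\rm LD}\ge\frac n2\log(2\pi e/3)>0.869n$. Since $\log2+\beta_0^2/4<0.838$, this settles $\beta<0.76$.

For larger $\beta$, take $K=0.75W$. Then (8) and the eigenvalue bound on $J-K$ give $B_K\le(\beta+0.084)n$. Montanari and Sen [21] proved that the maximum of $\langle W,M\rangle$ over $M\succeq0$ with unit diagonal is $(2+o(1))n$ with high probability. Since $H_{\rm LD}\ge\frac n2\log(\pi e/6)$ everywhere, it follows that $B_{\rm LD}\ge(\beta+0.176)n$. □

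On sparse graphs, the verification also takes polynomial time.

*Corollary 2:* For every $\varepsilon'>0$ there is $d_0$ with the following property. Let $\Sigma$ be a signed adjacency matrix of a $d$-regular graph whose degree and girth are at least $d_0$, and suppose that $\lambda_{\max}(\Sigma)\le2\sqrt d$. If $J=K=\beta\Sigma/\sqrt d$ with $0\le\beta\le0.76$, and $y=0$, then $B_K-A\le\varepsilon'n$.

This is immediate from Lemma 1(a) and Theorem 1(a). The conclusion also holds with high probability for the antiferromagnet on a random $d$-regular graph with fixed $d\ge d_0$. Such a graph has $o(n)$ short cycles, and its least eigenvalue is at least $-2\sqrt{d-1}-o(1)$ [22].

The lower bound in Lemma 2 limits how far any certificate can go.

*Corollary 3:* Fix $0.785\le\beta<1$. Suppose that an algorithm returns a valid upper bound on $A(0,J)$ for every input, and that on $J=\beta W$ its output is at most $n(\log2+\beta^2/4+10^{-4})$ with high probability. Then, in additional time $\exp(O(n^{1-a}))$ for some $a>0$, one can certify with high probability that

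$$\max_{x\in\{-1,1\}^n}x^TWx\le(2-10^{-4})n.\tag{9}$$

*Proof:* Verify that $K=\beta W$ is $\eta$-free and that all $\sigma_s$ are close to $\beta^2$. For small enough tolerances, Lemma 2(a) at $m=0.8x$ then shows that every sign vector $x$ satisfies

$$A(0,K)/n\ge0.32\beta\,x^TWx/n+h(0.8)+0.0324\beta^2-10^{-4}.$$

We have $\log2-h(0.8)<0.368065$. The function $0.64\beta-0.2176\beta^2-0.368065$ is increasing on $[0,1]$ and exceeds $2.4\cdot10^{-4}$ at $0.785$. A vector violating (9) would therefore force $A(0,K)/n>\log2+\beta^2/4+10^{-4}$, which the output of the algorithm rules out. □

Bandeira, Kunisky and Wein [12] give low-degree evidence that certifying any constant below $2$ in (9) takes nearly exponential time. If so, the threshold for tight certification in subexponential time lies between $0.76$ and $0.785$.

## VI. Discussion

One further semidefinite constraint and one further entropy bound remove the linear error of the log-determinant relaxation on a class of frustrated models, both dense and sparse.

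The result has limits. It is asymptotic, and the constants in $\varepsilon$ are too poor for use on small graphs. For a model far from every admissible reference matrix, we claim only that (6) is no worse than the bound of [1]. The hardness conclusion drawn from Corollary 3 is conditional, although the reduction is not. We leave open the interval between $0.76$ and $0.785$, and the question of whether a tight bound for the dense model can be certified in polynomial time throughout this range.

## Appendix

### A. Proof of Lemma 1

A closed walk from a root of the forest is specified by a rooted plane tree and a labeling $f$ of its vertices by indices. Thus $\operatorname{tr}_{\mathbb T}\omega=0$ for odd $k$. For even $k$,

$$\operatorname{tr}_{\mathbb T}\omega=\sum_{\mathcal T}\sum_f\prod_{\{a,a'\}\in\mathcal T}S_{f(a)f(a')}\prod_{j=0}^k(D_j)_{f(c_j)f(c_j)}.\tag{10}$$

Here $\mathcal T$ runs over rooted plane trees with $k/2$ edges, and $c_0,\dots,c_k$ is the walk around $\mathcal T$.

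(a) Expand $\operatorname{tr}\omega$ over closed walks in the graph of $K$. Each walk traces out a tree. Those that use every edge exactly twice give the terms of (10) with $f$ injective. Every other walk uses some edge at least four times. Summing over labels from the leaves, and using $\sigma_s\le1$, bounds their total weight by $C_k\delta^2n$.

The noninjective terms of (10) obey the same bound, since a repeated label has at most $k$ possible values. It remains to take $\delta$ small. In a graph of bounded degree, $o(n)$ short cycles add only $o(n)$ walks.

(b) Let $K=\beta W$. Write $\operatorname{tr}_0\omega$ for (10) with $S$ replaced by $S_0=(\beta^2/n)\mathbf 1\mathbf 1^T$. When all $\sigma_s\le1$, replacing one edge at a time gives

$$|\operatorname{tr}_{\mathbb T}\omega-\operatorname{tr}_0\omega|\le C_kn\|S-S_0\|_{\rm op}.$$

This norm tends to zero in probability, because $\mathbb E\operatorname{tr}(S-\mathbb ES)^4=O(1/n)$. The norm, the row sums and the entries of $K$ can all be checked in polynomial time.

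For a fixed word, Wigner's moment count gives $\mathbb E\operatorname{tr}\omega=\operatorname{tr}_0\omega+O_k(1)$. Replace $K$ by its Frobenius projection onto the convex set $\{\|K\|_{\rm op}\le3\}$. This changes $K$ with exponentially small probability, and changes the expectation by $o(1)$. The modified trace is a $C_k$-Lipschitz function of the underlying standard Gaussians.

The difference $\operatorname{tr}\omega-\operatorname{tr}_0\omega$ is linear in each $D_j$, so its extremes occur at sign matrices. Gaussian concentration and a union bound over $2^{(k+1)n}$ choices give, with high probability,

$$\max_\omega|\operatorname{tr}\omega-\operatorname{tr}_0\omega|\le C_k\sqrt n.\tag{11}$$

To certify a bound, split the indices into $r=\lceil n^{1/(3k+3)}\rceil$ nearly equal blocks. For each of the $r^{k+1}$ ways to assign a block to each $D_j$, compute the maximum in (11) with $D_j$ supported on its block. Enumeration takes time $\exp(O_k(n/r))$. By multilinearity, the sum of these maxima bounds the unrestricted maximum. On the event (11), the sum is $O_k(n^{5/6})$. □

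### B. Two Matrix Estimates

From here on, $C$ and $c$ are positive constants depending only on $b$, and $\varepsilon$ denotes a quantity of the form $C\eta^c$. All three may change from line to line. We may assume that $\eta$ is small, since $|A(y,K)-\Phi(y)|\le n$ always holds.

*Lemma 4:* Let $K$ be as in Lemma 2.

(a) For $v\in[0,1]^n$, put $V=\operatorname{diag}(v)$ and $\Lambda=\operatorname{diag}(Sv)$. There are matrices $R$ and $E$ such that

$$(I+\Lambda V-KV)R=I+E,\qquad\|E\|_F\le\varepsilon\sqrt n,$$

$$\Big|\operatorname{tr}VR-\sum_sv_s\Big|\le\varepsilon n,\qquad\|R\|_F\le C\sqrt n,\qquad\|RR^T\|_F\le C\eta^{-2/3}\sqrt n.$$

(b) For $\gamma\in[2/3,5/3]^n$, there is a matrix $N\succeq0$ with $\|N\|_F\le\varepsilon\sqrt n$ such that

$$K\preceq\operatorname{diag}(1/\gamma+S\gamma)+\kappa I+N.$$

*Proof:* Set $\ell=\lfloor\frac14\log(1/\eta)\rfloor$.

We begin with (b). Let $L=\operatorname{diag}(1/\gamma+S\gamma)$, so that $\frac35I\preceq L\preceq4I$. On an edge of the forest from a parent labeled $s$ to a child labeled $t$, use

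$$2|K_{st}x_{\rm parent}x_{\rm child}|\le S_{st}\gamma_tx_{\rm parent}^2+x_{\rm child}^2/\gamma_t.$$

Summing over edges gives $-\widetilde L\preceq\widetilde K\preceq\widetilde L$. In particular, $\gamma=\mathbf 1$ gives $\|\widetilde K\|_{\rm op}\le2$.

For $K'=L^{-1/2}KL^{-1/2}$, freeness now yields

$$\operatorname{tr}(K')^{2\ell}\le n+(5/3)^{2\ell}\eta n\le2n.$$

The positive part $N'$ of $K'-(1+\kappa/4)I$ therefore satisfies $\|N'\|_F^2\le2n(1+\kappa/4)^{2-2\ell}$. Take $N=L^{1/2}N'L^{1/2}$.

For (a), define

$$R_{-1}=0,\qquad R_0=I,\qquad R_{k+1}=KVR_k-\Lambda VR_{k-1},\qquad R=\sum_{k=0}^\ell R_k.$$

The stated identity follows by telescoping, with $E=\Lambda VR_\ell-R_{\ell+1}$.

By induction, the lifted vector $\widetilde R_ke_{(s_0)}$ is supported at depth $k$, and its value at $(s_0,\dots,s_k)$ is $\prod_{j<k}v_{s_j}K_{s_js_{j+1}}$. Indeed, the subtracted term in the recursion cancels the step toward the root. The squared norm of this vector is at most $b^{2k}$.

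The matrix $R_k$ is a sum of at most $2^k$ words of length at most $k$. Hence, for $1\le k\le\ell+1$,

$$|\operatorname{tr}VR_k|\le2^k\eta n,\qquad\|R_k\|_F^2\le(b^{2k}+4^k\eta)n.$$

Since $4^\ell\eta\le\sqrt\eta$, these give the bounds on $E$, $\operatorname{tr}VR$ and $\|R\|_F$. Finally, $\|\widetilde R_k\|_{\rm op}\le3^k$, so freeness gives $\operatorname{tr}(RR^T)^2\le C3^{4\ell}n\le C\eta^{-4/3}n$. □

We will also use $\|S\|_F\le\eta\sqrt n$.

### C. Proof of Lemma 2(a)

Let

$$\Psi(m)=\max\{H(X)+\tfrac12\mathbb EX^TKX:\ \mathbb EX=m\}.$$

This function is concave and continuous on the cube, and $A(y,K)=\max_m\{\langle y,m\rangle+\Psi(m)\}$. It suffices to show that $F-\Psi\le\varepsilon n$.

For $r>0$, let $m$ maximize $F(m)-\Psi(m)+r\|m\|^2/2$, and put $v=1-m^2$. Restrict to the coordinates with $v_s>0$. On this face, $\nabla^2\Psi=-\Omega^{-1}$, where $\Omega$ is the covariance of the maximizing distribution, so that $\Omega_{ss}=v_s$. With $D_m=\operatorname{diag}(m)$, the second-order condition on the face is

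$$\Omega^{-1}\preceq V^{-1}+\Lambda-K-2D_mSD_m-rI.$$

Let $U=VR$, with $R$ from Lemma 4(a). Its columns are supported on the face. Apply the inequality $e^T\Omega e\ge2\langle e,u\rangle-u^T\Omega^{-1}u$ to each coordinate vector $e$ and the corresponding column $u$ of $U$. Summing gives

$$\sum_sv_s\ge2\operatorname{tr}U-\operatorname{tr}U^T(I+E)-2\|S\|_F\|UU^T\|_F+r\|U\|_F^2.$$

By Lemma 4(a), this implies $r\|U\|_F^2\le\varepsilon n$. Consequently,

$$\sum_sv_s\le\operatorname{tr}U+\varepsilon n\le\big(\sqrt{\varepsilon/r}+\varepsilon\big)n.$$

The product distribution with mean $m$ shows that $F(m)-\Psi(m)\le\frac14v^TSv\le\frac14\sum_sv_s$. By the choice of $m$, we have everywhere

$$F-\Psi\le\big(r+\sqrt{\varepsilon/r}+\varepsilon\big)n.$$

Take $r=\varepsilon^{1/3}$. □

### D. Proof of Lemma 2(b)

Assume that all $\sigma_s\le\beta_0^2$. We first prove the approximate Jensen inequality.

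*Lemma 5:* Let $0<\tau\le\kappa^5$. Let $\xi$ be a random vector in $[-1,1]^n$ with mean $m$, and put $\delta=\xi-m$. Let $Z$ be a standard Gaussian vector, with arbitrary dependence on $\xi$. Then

$$\begin{aligned}\mathbb E\left[F(\xi)+\sqrt\tau\langle Z,\delta\rangle+\tfrac\tau2\|\delta\|^2\right]\le{}&F(m)+\tfrac\tau2(n-\|m\|^2)+C\tau^{11/10}n\\&+\varepsilon\left(n+\sqrt n\,\|\operatorname{cov}(\xi,\xi^2)\|_F\right),\end{aligned}$$

where $\operatorname{cov}(\xi,\xi^2)$ is the covariance matrix of the $2n$-vector $(\xi,\xi^2)$.

*Proof:* Put $\alpha=\tau^{1/5}\le\kappa$, and define

$$v=1-m^2,\qquad p=\mathbb E\delta^2,\qquad w=v-p/2,\qquad I_s=h(m_s)-\mathbb Eh(\xi_s).$$

Note that $0\le p\le v$.

*Step 1: Separating the coordinates.* Since $\mathbb E(1-\xi^2)=v-p$, direct expansion gives

$$F(m)-\mathbb EF(\xi)=\tfrac12\mathbb E\,\delta^T(\operatorname{diag}(Sw)-K)\delta+\sum_sI_s-\tfrac14\langle S,\operatorname{cov}(\xi^2)\rangle.$$

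Let $a_s=1/(w_s+2/3)+\frac23\beta_0^2+\kappa$, which is less than $1.9$. Lemma 4(b) with $\gamma=w+2/3$ shows that

$$P:=\operatorname{diag}(Sw+a)-K+N\succeq0.$$

Therefore

$$F(m)-\mathbb EF(\xi)\ge\tfrac12\mathbb E\,\delta^TP\delta+\sum_s\left(I_s-\tfrac12a_sp_s\right)-\varepsilon\sqrt n\,\|\operatorname{cov}(\xi,\xi^2)\|_F.\tag{12}$$

*Step 2: Scalar bounds.* Call $s$ *large* if $p_s>\kappa$, and *small* otherwise. Define a diagonal matrix $D$ by

$$D_s=\kappa\quad(s\text{ large}),\qquad D_s=\max\left\{\kappa,\ \frac1{v_s+2\alpha}-a_s-2\alpha\right\}\quad(s\text{ small}).$$

We claim that, for every random variable $\zeta$ with a finite fourth moment,

$$\mathbb E\zeta\delta_s-\left(I_s-\tfrac12a_sp_s\right)\le\frac{\mathbb E\zeta^2}{2D_s}+\frac{C\,\mathbb E\zeta^4}{\alpha^2}-\alpha p_s.\tag{13}$$

Suppose that $s$ is large. Concavity of $g$ and convexity of $g'$ give

$$I_s\ge g(v_s)-g(v_s-p_s)\ge p_sg'(w_s).$$

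By (4), $I_s-a_sp_s/2\ge7\kappa p_s/2$. Completing the square proves (13).

Suppose that $s$ is small. If $v_s=0$, then $\delta_s=0$ and (13) is trivial. Otherwise $I_s=\mathbb Ed(\delta_s)$, where $d(t)=h(m_s)+h'(m_s)t-h(m_s+t)$. We have

$$d(t)\ge g'(v_s)t^2,\qquad d(t)\ge\frac{t^2}{2(v_s+2|t|)}.$$

The first is the refined Pinsker inequality of [23], and follows from the tangent bound for $g$ at $v_s$. The second follows from $h''(x)=-1/(1-x^2)$.

Since $v_s-w_s\le\kappa/2$, inequality (4) gives

$$a_s\le2g'(v_s)-5\kappa.\tag{14}$$

Thus $\rho(t):=d(t)-a_st^2/2-\alpha t^2$ is at least $\kappa t^2/2$ for all admissible $t$, and at least $D_st^2/2$ for $|t|\le\alpha$.

For $|t|\le\alpha$, it follows that $\zeta t-\rho(t)\le\zeta^2/(2D_s)$. For $|t|>\alpha$, the same expression is at most $\zeta^2/(2\kappa)$, and it is positive only if $|\zeta|>\kappa\alpha/2$. In that case it is at most $2\zeta^4/(\kappa^3\alpha^2)$. This proves (13).

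*Step 3: Completing the square.* Let $\Theta=(P+D)^{-1}$. Since $\Theta\preceq D^{-1}\preceq\kappa^{-1}I$,

$$\|\Theta e_s\|^2\le\frac1{\kappa D_s}.\tag{15}$$

Put $u=\sqrt\tau\,\Theta Z$ and $\zeta=Du$, so that $\sqrt\tau Z=Pu+\zeta$. By (15), each $\zeta_s$ is a centered Gaussian variable with variance at most $\tau D_s/\kappa\le C\tau/\alpha$. Also,

$$\langle Pu,\delta\rangle-\tfrac12\delta^TP\delta\le\tfrac12u^TPu.$$

Combine this with (12) and (13), and use $\mathbb Eu^T(P+D)u=\tau\operatorname{tr}\Theta$. The result is

$$\begin{aligned}\mathbb E[F(\xi)+\sqrt\tau\langle Z,\delta\rangle]-F(m)\le{}&\tfrac\tau2\operatorname{tr}\Theta-\alpha\|p\|_1+C\tau^2\alpha^{-4}n\\&+\varepsilon\sqrt n\,\|\operatorname{cov}(\xi,\xi^2)\|_F.\end{aligned}\tag{16}$$

*Step 4: The trace.* In the notation of Lemma 4(a),

$$(P+D)V=(I+\Lambda V-KV)+NV+\Delta,$$

where $\Delta$ is diagonal with entries $\Delta_s=v_s(a_s+D_s)-1-\frac12v_s(Sp)_s$. Multiplying by $\Theta$ on the left and by $R$ on the right gives

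$$\Theta=VR-\Theta(E+NVR+\Delta R).$$

Hence

$$\operatorname{tr}\Theta\le\sum_sv_s+\varepsilon n+C\sqrt n\,\|\Theta\Delta\|_F.\tag{17}$$

For small $s$, the definition of $D_s$, inequality (14) and $2g'(t)\le1/t$ give

$$0\le1-v_s(a_s+D_s)\le\frac{2\alpha}{v_s+2\alpha}+2\alpha,\qquad D_s\ge\frac c{v_s+2\alpha}.$$

These bounds also hold when $v_s=0$. Thus $[1-v_s(a_s+D_s)]^2/D_s\le C\alpha$. For large $s$, the same ratio is at most $1/\kappa\le Cp_s$. Finally, $\|Sp\|^2\le\|p\|_1$. By (15),

$$\|\Theta\Delta\|_F^2\le C(\alpha n+\|p\|_1).$$

Insert this and (17) into (16), and use

$$C\tau\sqrt{n\|p\|_1}\le\tfrac\alpha2\|p\|_1+C'\tau^2n/\alpha,\qquad\tfrac\tau2\mathbb E\|\delta\|^2\le\tfrac\alpha2\|p\|_1.$$

The terms in $\|p\|_1$ cancel. The remaining errors per variable, $\tau\sqrt\alpha$, $\tau^2\alpha^{-4}$ and $\tau^2/\alpha$, are all at most $\tau^{11/10}$. □

The next step uses two known facts. Write $\mathcal D(Y)$ for the relative entropy of the law of $Y$ with respect to the standard Gaussian law.

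- *Transportation [19].* A random vector $Y$ can be coupled with a standard Gaussian vector $Z$ so that $\frac12\mathbb E\|Y-Z\|^2\le\mathcal D(Y)$.
- *Gaussian observations [17], [18].* Let $\chi$ be a bounded random vector, and let $O_t=\sqrt t\,\chi+Z'$ with independent standard Gaussian noise $Z'$. Then $I(\chi;O_t)\le\frac t2\mathbb E\|\chi\|^2$, and
$$\frac d{dt}\mathbb E\operatorname{tr}\operatorname{cov}(\chi\mid O_t)=-\mathbb E\|\operatorname{cov}(\chi\mid O_t)\|_F^2.$$

*Lemma 6:* For $0<\tau\le\kappa^5$ and every $y$,

$$\log\mathbb Ee^{\Phi(y+\sqrt\tau Z)}\le\Phi(y)+\tfrac12n\tau+(C\tau^{11/10}+\varepsilon)n.$$

*Proof:* Let $Y$ have density proportional to $e^{\Phi(y+\sqrt\tau z)}$ with respect to the standard Gaussian law. Let $\xi$ be a measurable choice of maximizer in the definition of $\Phi(y+\sqrt\tau Y)$. The left side equals

$$\mathbb E[F(\xi)+\langle y+\sqrt\tau Y,\xi\rangle]-\mathcal D(Y).\tag{18}$$

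Take $\chi=(\xi,\xi^2)$, so that $\|\chi\|^2\le2n$, and fix $r>0$. By the second fact, there is $t\le r$ for which $O=O_t$ satisfies

$$I(Y;O)\le rn,\qquad\mathbb E\|\operatorname{cov}(\chi\mid O)\|_F^2\le2n/r.$$

Conditioning on $O$ increases $\mathcal D(Y)$ by $I(Y;O)$ on average. Thus (18) is at most $rn$ plus the average of its values under the conditional laws.

Fix a conditional law. Let $\bar Y$ and $m$ be the means of $Y$ and $\xi$, and put $\delta=\xi-m$. We have $\mathcal D(Y)=\frac12\|\bar Y\|^2+\mathcal D(Y-\bar Y)$. Couple $Y-\bar Y$ with $Z$ as in the first fact. Then

$$\begin{aligned}\sqrt\tau\,\mathbb E\langle Y,\xi\rangle&=\sqrt\tau\langle\bar Y,m\rangle+\sqrt\tau\,\mathbb E\langle Y-\bar Y-Z,\delta\rangle+\sqrt\tau\,\mathbb E\langle Z,\delta\rangle\\&\le\mathcal D(Y)+\tfrac\tau2\|m\|^2+\tfrac\tau2\mathbb E\|\delta\|^2+\sqrt\tau\,\mathbb E\langle Z,\delta\rangle.\end{aligned}$$

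Apply Lemma 5, use $F(m)+\langle y,m\rangle\le\Phi(y)$, and average over $O$. This bounds (18) by

$$\Phi(y)+\tfrac12n\tau+\left(C\tau^{11/10}+\varepsilon+\varepsilon\sqrt{2/r}+r\right)n.$$

Take $r=\varepsilon$. □

We can now finish the proof of Lemma 2(b). Let $T$ be a positive multiple of $\tau$. Iterating Lemma 6 gives

$$\log\mathbb Ee^{\Phi(y+\sqrt TZ)}\le\Phi(y)+\tfrac12nT+T(C\tau^{1/10}+\varepsilon/\tau)n.\tag{19}$$

For a lower bound on the left side, draw $X$ from the model $(y,K)$, and let $Y=\sqrt TX+Z$ with $Z$ independent of $X$. Then $\mathcal D(Y)=nT/2-I(X;Y)$, and $F(X)=\frac12X^TKX$. The Gibbs variational principle, with the choice $m=X$ in $\Phi$, gives

$$\log\mathbb Ee^{\Phi(y+\sqrt TZ)}\ge\mathbb E\Phi(y+\sqrt TY)-\mathcal D(Y)\ge A(y,K)+\tfrac12nT-H(X\mid Y).\tag{20}$$

Let $\phi$ be the standard Gaussian density. Since $h(m)\le\sqrt{1-m^2}$,

$$H(X_s\mid Y_s)\le\int\sqrt{\phi(z-\sqrt T)\,\phi(z+\sqrt T)}\,dz=e^{-T/2}.$$

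Hence $H(X\mid Y)\le ne^{-T/2}$, and (19) and (20) yield

$$A(y,K)\le\Phi(y)+\left(CT\tau^{1/10}+T\varepsilon/\tau+e^{-T/2}\right)n.$$

Choose $\tau=\sqrt\varepsilon$, and let $T$ be the least multiple of $\tau$ above $\log(1/\varepsilon)$. The error is then at most $C\eta^cn$. □
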